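# Without Feedback, the Server Model Is Label Noise: The Exact Error of Memory-Bounded Clients in Federated Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-loss methods for federated split learning train each client with a small auxiliary model and no server feedback. FSL-SAGE (Nair et al., 2025) restores feedback on the grounds that its absence costs accuracy. We determine this cost exactly for least squares with noiseless labels and a linear server on $S$ generic features. After $N$ examples, every one-pass feedback-free client whose memory is at most a small power of $S$ has squared stationarity gap at least $(1-o(1))/N$. This holds for every local loss, auxiliary architecture and optimizer, even if the client starts with an arbitrary compressed copy of the optimal server. The constant is sharp. It is the error the client would have if the server's function were replaced by independent Gaussian noise. In contrast, FSL-SAGE with a one-parameter auxiliary model reaches error $\epsilon$ from $O(S\log(1/\epsilon))$ examples. The lower bound follows from a simulation theorem: any short output that a small-memory learner computes from noiseless examples can be reproduced from one noisy observation of the regression weights.

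## 1 Introduction

**1) Background and Motivation:** Split learning places most of a model on a server because the clients cannot store it (Vepakomma et al., 2018). Each client update then waits for a gradient from the server. Local-loss methods avoid the wait by training the client against a small auxiliary model (Han et al., 2021; Mu & Shen, 2023). Nair et al. (2025) argued that such clients lose accuracy. They proposed FSL-SAGE, in which the server periodically fits the auxiliary model to its own cut-layer gradients.

Their comparison with local-loss training is empirical, so it leaves a basic question open. *Is feedback necessary, or could a better local method replace it?* A client sees every example that it uploads, and it knows the server's architecture. What it lacks is memory.

One might guess that the part of the label that only the server can explain acts on the client as noise. We prove this guess, including the leading constant, against all algorithms with small memory.

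**2) Technical Challenges:** The usual sources of memory lower bounds are absent. The client's answer is a single number, many examples fit in its memory, and stochastic gradient descent solves the full problem.

We also cannot argue that the labels look random. Once $N\gg S$, a small client can estimate any chosen server weight. It can store examples, use later data to evaluate the server's function on them, subtract the result, and repeat this recursively. A proof must cover all $\log N$ time scales of such a strategy. Losing a constant factor at each scale would give the wrong exponent of $N$.

**3) Main Contributions:**

- We prove that the minimax error of feedback-free clients is $(1\pm o(1))/N$ (Theorem 1). A running average attains it, so an auxiliary model that fits in memory gives no first-order gain.
- We prove that bounded memory turns noiseless linear regression into a noisy Gaussian experiment whose precision grows only linearly in $N$ (Theorem 2).
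- We show that FSL-SAGE converges geometrically on the same problem (Theorem 3). Feedback therefore changes the dependence on accuracy from $1/\epsilon$ to $\log(1/\epsilon)$, already for polynomial regression (Corollary 4).

The lower bound assumes fresh examples at each step and labels of finite precision. The memory exponent is small, and we have not optimized it.

## 2 Related Work

**1) Auxiliary Models:** Learned substitutes for backpropagated gradients go back to Jaderberg et al. (2017). Nair et al. (2025) bound the stationarity gap of FSL-SAGE by $O(1/\sqrt T)$ after $T$ rounds, plus the auxiliary model's approximation error. Bae & Ahn (2026) stress that local losses give up the end-to-end objective, and Wu et al. (2026) analyze the limitations of forward-forward training. These works concern particular training rules, whereas Theorem 1 covers every rule within a memory budget.

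**2) Regression with Bounded Memory:** The closest lower bounds concern noiseless Gaussian regression in dimension $d$. Sharan et al. (2019) showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ examples. OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$ for $O(d^2)$ bits. At those budgets the model fits in memory, and the bounds are logarithmic in the accuracy. Steinhardt & Duchi (2015) treat noisy sparse regression, and Dagan et al. (2019) treat one pass over a short system of equations. We know of no earlier sharp bound for noiseless regression when the examples and the answer fit in memory but the model does not.

**3) Proof Techniques:** Raz (2016) introduced the plan of replacing a memory state by a structured description of the unknown parameter. Garg et al. (2020) show that certain labels are indistinguishable from noise in small memory, which is false in our setting.

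Our partition of stored examples is a density-restoring partition (Göös et al., 2017; see also Coretti et al., 2018). The smoothing caused by forgetting a random subspace is related to Klartag & Regev (2011). We use a Gaussian moment bound of the type in Taqqu (1977), and the Hermite calculation familiar from $\chi^2$ proofs of the central limit theorem.

## 3 The Split Regression Model

**1) System Setting:** Inputs $z$ follow a known distribution, and $\Phi(z)\in\mathbb R^S$ is a known feature map with $\|\Phi(z)\|=1$. The true server weights are $w\sim\mathcal N(0,I_S)$, and $g_w(z)=\langle w,\Phi(z)\rangle$. The true client weight is $\beta\in[-1,1]$. An example is $(z,u,y)$, where $u$ is an independent uniform sign and

$$y=\lfloor g_w(z)+\beta u\rfloor_\sigma .$$

Here $\lfloor\cdot\rfloor_\sigma$ rounds down to a multiple of the machine precision $\sigma$. We call this model $P_\beta$.

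The client has a weight $x_c$ and sends $(z,u,t)$ across the cut, with $t=x_cu$. The server predicts $\langle x_s,\Phi(z)\rangle+t$. The objective is

$$f(x_c,x_s)=\tfrac12\,\mathbb E\big(\langle x_s,\Phi(z)\rangle+x_cu-y\big)^2 .$$

Since $\partial f/\partial x_c=x_c-\mathbb E[uy]$, for every $x_s$ we have

$$\|\nabla f(x_c,x_s)\|\ge |x_c-\beta|-\sigma. \tag{1}$$

**2) Feedback-Free Clients:** A feedback-free client reads $N$ independent examples in order and keeps $s$ bits between examples. Its updates and its output may be arbitrary functions, depending on time and on freely available random coins. Its initial state may be any function $v_0(w)$. What it uploads is unrestricted.

This covers local-loss methods whose weights, auxiliary model, optimizer state and buffers fit in $s$ bits. It also covers federated averaging over clients that keep no private state between rounds. To see this, process them in turn while storing the broadcast model and a running sum. The initial state allows an auxiliary model distilled from the optimal server.

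**3) The FSL-SAGE Instance:** We take the auxiliary loss $x_a\,ut$, which has one parameter $x_a$. All weights start at zero. In each round:

1. The client uploads $B$ fresh examples and takes a gradient step of size $1/4$ on the auxiliary loss.
2. The server takes a gradient step of size $S$ on this batch.
3. The server recomputes the batch's gradients with respect to $t$, fits $x_au$ to them by least squares, and returns $x_a$.

This is the algorithm of Nair et al. (2025), with older alignment data discarded. The client stores two numbers and the current example.

## 4 Theoretical Analysis

Throughout, $C$ denotes absolute constants.

**Assumption 1 (Regime).** There are an integer $\Gamma$, larger than an absolute constant, and an even integer $p$ such that

$$\max\{s,\Gamma^4\}\le p,\qquad p^{20}\le N\le 1/\sigma\le 2^{\Gamma}.$$

**Assumption 2 (Incoherent Features).** For independent inputs $z,z'$,

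$$\Pr\big[\,|\langle\Phi(z),\Phi(z')\rangle|>p^{-50}\,\big]\le 2^{-5\Gamma^4}.$$

Generic features satisfy Assumption 2. Let $z$ be uniform on at least $6\Gamma^4$ bits, and assign independent random unit vectors to the inputs. The expected fraction of bad pairs is at most $2^{-6\Gamma^4}+2e^{-Sp^{-100}/2}$. The assumption therefore holds with high probability when $p\le S^{1/102}$.

### 4.1 The Exact Error of Feedback-Free Clients

**Theorem 1.** *Under Assumptions 1 and 2, the output $x_c$ of every feedback-free client satisfies*

$$\sup_{|\beta|\le1}\ \mathbb E\,(x_c-\beta)^2\ \ge\ \frac{1-Cp^{-1/4}}{N}.$$

*The same bound holds for $\mathbb E\|\nabla f(x_c,x_s)\|^2$, however $x_s$ is chosen. Expectations are over $w$, the data and the coins.*

The bound is attained. Stochastic gradient descent on the local loss $\frac12(t-y)^2$, with step size $1/n$ at step $n$, returns $\frac1N\sum_n u_ny_n$. It stores only a running sum, and its mean squared error is at most $(N^{-1/2}+\sigma)^2=(1+o(1))/N$.

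The theorem also clarifies what alignment contributes. A small auxiliary model that depends only on the server's optimal weights does not help, however it is designed. Alignment helps because it uses the server to remove $g_w$ from the client's actual labels.

### 4.2 Bounded Memory Turns Noiseless Data into Noisy Data

Let $[g]$ denote $g$ clipped to $[-4\Gamma^{3/2},4\Gamma^{3/2}]$. Define a comparison model $Q_\beta$ by

$$y=\lfloor g_w(z)\rfloor_\sigma,\qquad \Pr[u\mid z,w]=\tfrac12\big(1+\beta u\,[g_w(z)]\big).$$

If $g_w(z)$ were fresh Gaussian noise, $P_\beta$ and $Q_\beta$ would agree to first order in $\beta$. For a learner that knows $w$, they are very different. One example from $P_\beta$ reveals $\beta$ up to $\sigma$, while an example from $Q_\beta$ is a slightly biased coin.

**Theorem 2 (Simulation).** *Let Assumptions 1 and 2 hold, and fix $|\beta|\le p/\sqrt N$. Consider a feedback-free client whose output $O$ takes at most $2^\Gamma$ values. Put*

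$$\tilde w=w+\sqrt{p^{13}/N}\;\xi,\qquad \xi\sim\mathcal N(0,I_S).$$

*There is a randomized map $\mathsf{Sim}$ such that, under both $P_\beta$ and $Q_\beta$, the law of $(w,O)$ is within total variation distance $p^{-1/2}$ of the law of $\big(w,\mathsf{Sim}(v_0(w),\tilde w)\big)$.*

At $\beta=0$ this is a statement about ordinary noiseless linear regression. For general $\beta$, it shows that a small client cannot tell $P_\beta$ from $Q_\beta$.

The proof describes each stretch of the client's run by a few stored examples and a noisy measurement of $w$. Joining two stretches doubles both the number of stored examples and the precision of the measurement. The memory bound then lets us halve the number of stored examples, while raising the precision by a factor of only $1+1/p$.

### 4.3 Geometric Convergence with Feedback

**Theorem 3.** *Suppose that $\mathbb E\,\Phi(z)\Phi(z)^\top=I_S/S$. With batch size $B=CS$, after $T$ rounds the FSL-SAGE instance of Section 3 satisfies*

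$$\mathbb E\|\nabla f(x_c,x_s)\|^2\le C\,(2^{-T}+\sigma^2).$$

**Corollary 4 (Polynomial Regression).** *Fix $D\ge100$ and let $k\to\infty$. Let $z=(z_1,\dots,z_D)$ be uniform on $(\{\pm1\}^k)^D$, and set*

$$\Phi(z)=k^{-D/2}\,z_1\otimes\dots\otimes z_D,\qquad S=k^D,\qquad \sigma=2^{-\lfloor k^{1/9}\rfloor}.$$

*For $\sigma\le\epsilon\le1/S$, consider the goal $\sup_\beta\mathbb E\|\nabla f\|^2\le\epsilon$.*

- *Every feedback-free client with at most $S^{1/200}-2$ bits needs $(1-o(1))/\epsilon$ examples.*
- *FSL-SAGE needs $O(S\log(1/\epsilon))$ examples and $O(\log(1/\epsilon))$ scalars of feedback.*

By increasing $D$, the permitted memory can be made any fixed polynomial in the length of an example.

## 5 Conclusion

In split regression with incoherent features, a small feedback-free client has the same minimax error, to first order, as if the server's function were label noise. One aligned scalar per round restores geometric convergence. It remains open whether this law holds for all memory sizes $s=o(S)$ with generic features, and how it changes with several passes over the data.

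## A Notation

| Quantity | Value | Role |
|---|---|---|
| $\mu$ | $p^{-50}$ | feature coherence |
| $L$ | $\Gamma^{3/2}\le p^{3/8}$ | Gaussian tail cutoff |
| $\lambda_0$ | $p^{-14}$ | measurement precision per example |
| $h$ | $p^5/\sqrt N$ | offset that marks the two models |
| $\delta$ | $2^{-\Gamma^4}$ | density threshold |
| $\eta$ | $2^{-\Gamma^2}$ | approximation error |

Every record defined below has precision $\lambda\in[\lambda_0,4N\lambda_0]$. We use freely that $\Gamma$ is large and that $p\le2^\Gamma$. Function norms are taken under the standard Gaussian measure.

Let $H_j$ be the orthonormal Hermite polynomials, and write $\hat f(j)=\mathbb E[fH_j]$. The operator $U_\rho$ multiplies the degree-$j$ Hermite component by $\rho^j$. For $0\le\rho\le1$,

$$U_\rho f(\zeta)=\mathbb E_\xi f\big(\rho\zeta+\sqrt{1-\rho^2}\,\xi\big).$$

On polynomials, $U_\rho$ is defined for all $\rho$. Gaussian hypercontractivity (Janson, 1997, Ch. 5) gives

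$$\|f\|_q\le\|U_{\sqrt q}f\|_2\qquad\text{for polynomials $f$ and } q\ge2. \tag{A.1}$$

## B Proofs

### B.1 Proof of Theorem 1

Put $a=p^{1/8}/\sqrt N$, and give $\beta$ the prior density $a^{-1}\cos^2(\pi\beta/2a)$ on $[-a,a]$. This prior has Fisher information $\pi^2/a^2$. Clip $x_c$ to $[-a,a]$, which cannot increase its error.

For fixed $\beta$, let the client output a bit that equals one with probability $(x_c-\beta)^2/4a^2$. By Theorem 2, its mean squared errors under $P_\beta$ and $Q_\beta$ differ by at most $8a^2p^{-1/2}=8p^{-1/4}/N$.

Under $Q_\beta$, reveal $w$ and all the data. The Fisher information about $\beta$ is

$$N\,\mathbb E\frac{[g_w(z)]^2}{1-\beta^2[g_w(z)]^2}\le N(1+1/p).$$

The van Trees inequality (Gill & Levit, 1995) says that the Bayes squared error is at least the reciprocal of the sum of the mean Fisher information and the prior's information. Here it gives $1/\big(N(1+1/p+\pi^2p^{-1/4})\big)$. This proves the first claim. The second follows from (1), the triangle inequality in $L^2$, and $\sigma\le1/N$. ∎

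### B.2 Proof of Theorem 2

**Step 1: A finite input set.** Draw a list $\mathcal Z$ of $\delta^{-2}$ independent inputs. Except with probability $\delta$, all pairs of distinct entries have feature correlation at most $\mu$ in absolute value. Sampling from the list reproduces the original experiment unless an entry repeats, which has probability at most $4N^2\delta^2$.

It therefore suffices to fix such a list, fix the client's coins, and sample uniformly from $\mathcal Z$. The simulator draws the list and the coins itself. From now on, an input means an entry of $\mathcal Z$. We pad the run with ignored examples to a power-of-two length at most $2N$.

Let $i=0$ denote $Q_\beta$ and $i=1$ denote $P_\beta$. An example $a=(z,u,y)$ has probability $\kappa_a^i(w)/|\mathcal Z|$, where

$$\kappa^0_a(w)=\tfrac12\big(1+\beta u[g_w(z)]\big)\mathbf 1\{g_w(z)\in[y,y+\sigma)\},$$

$$\kappa^1_a(w)=\tfrac12\mathbf 1\{g_w(z)+\beta u\in[y,y+\sigma)\}.$$

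Nonzero values of $\kappa^i_a$ lie in $[1/4,1]$. For a set $E$ of examples, write $\kappa_E^i=\prod_{a\in E}\kappa^i_a$.

**Step 2: Records.** Put $w_i=(ih,w)\in\mathbb R^{1+S}$, with coordinates numbered from $0$. A measurement of precision $\lambda$ has law

$$\gamma_\lambda(\cdot\mid w_i)=\mathcal N(\lambda w_i,\lambda I).$$

The sum of two independent measurements is a measurement whose precision is the sum of theirs. The sum is also *sufficient*: given it, the law of the summands does not depend on $(w,i)$.

Let $\omega$ be a sequence of at most $2N$ independent examples, and let $V=V(\omega)$ take finitely many values. A *record* for $V$ is a rule that, given $(w,i,\omega)$, draws a vector $m\in\mathbb R^{1+S}$ and a set $E$ of examples from $\omega$ with distinct inputs. Its *noise* is $\xi=(m-\lambda w_i)/\sqrt\lambda$.

We call it a $(\lambda,M,e,\psi)$-record on $\mathcal G\subseteq\mathbb R^S$ if $|E|\le M$ and the following hold for all $w\in\mathcal G$ and both $i$.

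- **(R1)** The law of $(m,V,E)$ is within $L^1$ distance $e$ of the *ideal measure*
$$\gamma_\lambda(dm\mid w_i)\,\nu(m,v,E)\,\kappa^i_E(w),$$
where $\nu\ge0$ does not depend on $(w,i)$.
- **(R2)** Given $\omega$, the noise has density $1+f_\omega$ relative to the standard Gaussian, and $\mathbb E_\omega\|f_\omega\|_2^2\le\psi^2$.

Property (R1) says that $V$ depends on $(w,i)$ only through a measurement and a few examples. Property (R2) says that the measurement reveals little about which inputs were sampled.

We need two lemmas, proved in Sections B.4 and B.5. Each concerns a family of at most $2^{2p}$ functions $V$, with records on a common set $\mathcal G$. Probabilities of such sets refer to the prior on $w$.

**Lemma B.1 (Compression).** *Suppose each $V$ has a $(\lambda,2p,e,\psi)$-record with $e,\psi\le1$. Suppose either that each $V$ takes at most $2^p$ values and $M=p$, or that each takes at most $2^\Gamma$ values and $M=0$. Then each $V$ has a*

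$$\big((1+1/p)\lambda,\ M,\ 2e+C\eta,\ \psi+6/p\big)\text{-record}$$

*on a common set $\mathcal G'\subseteq\mathcal G$ with $\Pr[\mathcal G\setminus\mathcal G']\le2^{-\Gamma^3/5}$. The new noise is $(\xi+\xi'/\sqrt p)/\sqrt{1+1/p}$, where $\xi$ is the old noise and $\|\mathbb E\xi'\|\le3/p$.*

**Lemma B.2 (Centering).** *Suppose each $V$ has a $(\lambda,p,e,\psi)$-record with $e\le\sqrt\eta$ and $\psi\le1/2$. Then $\|\mathbb E\xi\|\le C/p$ for every record, both $i$, and all $w$ in a set $\mathcal G'\subseteq\mathcal G$ with*

$$\Pr[w\notin\mathcal G']\le2p^{20}\big(\Pr[w\notin\mathcal G]+2^{-\Gamma^3/5}\big).$$

**Step 3: Joining segments.** A level-$n$ *segment* is an aligned block of $2^n$ time steps together with an initial state. Its function $V$ is the final state. Each level has at most $2N2^s\le2^{2p}$ segments.

At level zero, store the single example and draw an independent measurement. This is a $(\lambda_0,p,0,0)$-record for every $w$.

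Suppose all level-$n$ segments have $(\lambda,p,e,\psi)$-records, and shrink $\mathcal G$ by Lemma B.2. For a segment at the next level, draw a record for its first half. Then draw a record for its second half, started at the state actually reached. Set $m=m_1+m_2$ and $E=E_1\cup E_2$. If $E_1$ and $E_2$ share an input, set $E=\emptyset$ instead and omit this case from the ideal measure. By sufficiency, (R1) holds with precision $2\lambda$ and error at most

$$e+(1+e)e+4N^2\delta^2\le3e+\eta .$$

Given $\omega$, the two noises are independent, with densities $1+f_1$ and $1+f_2$. The new noise $\xi=(\xi_1+\xi_2)/\sqrt2$ has density

$$1+U_{1/\sqrt2}(f_1+f_2)+\mathbb E[f_1(\xi_1)f_2(\xi_2)\mid\xi],$$

where the conditional expectation is under independent standard Gaussians. The last term has mean squared norm at most $\mathbb E\|f_1\|_2^2\|f_2\|_2^2\le\psi^4$.

Let $d_k=\mathbb E[\xi_k\mid\omega]$. This is the vector of degree-one Hermite coefficients of $f_k$. The operator $U_{1/\sqrt2}$ multiplies squared norms by $1/2$ in degree one, and by at most $1/4$ in higher degrees. Hence

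$$\|U_{1/\sqrt2}(f_1+f_2)\|_2^2\le\tfrac12\|f_1\|_2^2+\tfrac12\|f_2\|_2^2+\langle d_1,d_2\rangle .$$

Condition on the first half of $\omega$. Lemma B.2 applies to every initial state of the second half, so $\mathbb E\langle d_1,d_2\rangle\le C\psi/p$. Thus (R2) holds with parameter

$$\sqrt{\psi^2+C\psi/p}+\psi^2\le\psi+C/p+\psi^2 .$$

Finally, Lemma B.1 reduces the number of stored examples from $2p$ to $p$.

**Step 4: Induction.** One level changes the parameters by

$$\lambda\mapsto2(1+1/p)\lambda,\qquad e\mapsto6e+C\eta,\qquad\psi\mapsto\psi+C/p+\psi^2 .$$

There are at most $\Gamma$ levels. Throughout, therefore,

$$\lambda\le3N\lambda_0,\qquad e\le\sqrt\eta,\qquad\psi\le C\Gamma/p,\qquad\Pr[w\notin\mathcal G]\le2^{C\Gamma^2-\Gamma^3/5}.$$

These bounds justify each use of the lemmas.

**Step 5: The simulator.** A record for the final state is also a record for $O$. Apply Lemma B.1 with $M=0$, for all initial states at once. For good $w$, the law of $(m,O)$ is now within $3\sqrt\eta$ of $\gamma_\lambda(dm\mid w_i)\nu(m,O)$.

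Let $\mathsf K(\cdot\mid m)$ be $\nu(m,\cdot)$ normalized, and arbitrary where it vanishes. By (R2), the law of $m$ is within $C\Gamma/p$ of $\gamma_\lambda(\cdot\mid w_i)$. So the law of $O$ is within $C\Gamma/p$ of the result of applying $\mathsf K$ to a true measurement of $w_i$.

The measurements of $w_0$ and $w_1$ are within $h\sqrt\lambda\le2p^{-2}$ of each other. A measurement of $w_0$ can be generated from $\tilde w$, since $\lambda\le N/p^{13}$. The simulator generates one and applies the kernel $\mathsf K$ for the initial state $v_0(w)$. The total error is at most $C\Gamma/p\le p^{-1/2}$. ∎

### B.3 Proof of Theorem 3 and Corollary 4

Put $a=x_c-\beta$, $b=(x_s-w)/\sqrt S$ and $\alpha^2=(S+1)/B$. The vector $\mathbf v=(u,\sqrt S\,\Phi(z))$ has identity second-moment matrix and squared norm $S+1$. The residual on an example is $\langle(a,b),\mathbf v\rangle$ plus a rounding error of size at most $\sigma$.

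Condition on the start of a round. The server step replaces $b$ by $b^+=b-(\text{batch mean of residual}\times\sqrt S\,\Phi)$. Its mean has norm at most $\sigma$, by Bessel's inequality. For independent centered vectors,

$$\mathbb E\Big\|\sum_j Y_j\Big\|^4\le3\Big(\sum_j\mathbb E\|Y_j\|^2\Big)^2+\sum_j\mathbb E\|Y_j\|^4 .$$

For $\alpha\le1$ this gives $\|b^+\|_{L^4}\le C\alpha\|(a,b)\|+C\sigma$. It also gives $\|c\|_{L^4}\le C\alpha$, where $c$ is the batch mean of $u\sqrt S\,\Phi$.

The client step and the alignment give

$$a^+=a-x_a/4,\qquad x_a^+=a+\langle c,b^+\rangle+O(\sigma).$$

A round is therefore the linear map $(a,x_a,b)\mapsto(a-x_a/4,\,a,\,0)$ plus an error of $L^2$ norm at most $C\alpha\|(a,b)\|+C\sigma$. The $2\times2$ part of this map has spectral radius $1/2$, so it contracts by $0.6$ in some fixed norm. For a small constant $\alpha$, each round contracts the $L^2$ norm of the state by $0.7$, up to $C\sigma$. The initial $L^2$ norm is $O(1)$, and $\|\nabla f\|\le C(\|(a,b)\|+\sigma)$. This proves Theorem 3.

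For the corollary, the tensor features have second-moment matrix $I_S/S$, and

$$\langle\Phi(z),\Phi(z')\rangle=\prod_{j\le D}\frac{\langle z_j,z'_j\rangle}{k}.$$

By Hoeffding's inequality, this exceeds $S^{-1/4}$ in absolute value with probability at most $2De^{-\sqrt k/2}$. Take $\Gamma=\lfloor k^{1/9}\rfloor$, and let $p$ be the largest even integer at most $S^{1/200}$. Both assumptions hold for $p^{20}\le N\le1/\sigma$, and shorter runs can be padded. Now apply Theorems 1 and 3. ∎

### B.4 Proof of Lemma B.1

Under the *reference law*, $m\sim\gamma_\lambda(\cdot\mid w_i)$ is independent of $\omega$ given $(w,i)$. By (R2) and Cauchy–Schwarz, for fixed $w\in\mathcal G$ every event determined by $(\omega,m)$ satisfies

$$\Pr[\,\cdot\,]\le\sqrt{2\Pr\nolimits_{\rm ref}[\,\cdot\,]}. \tag{B.1}$$

Under the prior and the reference law, conditionally on $m$,

$$w=\bar w+r\zeta,\qquad r=(1+\lambda)^{-1/2},\qquad\bar w=r^2(m_1,\dots,m_S),\qquad\zeta\sim\mathcal N(0,I_S).$$

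Put $c_z=\langle\bar w,\Phi(z)\rangle$ and $X_z=\langle\zeta,\Phi(z)\rangle$. Call an example $(z,u,y)$ *regular* for $m$ if

$$|c_z|\le L\min\{1,\sqrt\lambda\}\quad\text{and}\quad|y-c_z|\le2Lr.$$

Each input has at most $2^{2\Gamma}$ regular examples. For a regular example $a$, define $\bar\kappa_a=\mathbb E_\zeta\,\kappa^0_a(w)$, and define $\ell_a^i$ by

$$\kappa_a^i(w)=\bar\kappa_a\,\ell^i_a(X_z).$$

**Step 1: Two truncations.** Since $|\beta|+\sigma\le2r$, a sampled example is regular unless $|c_z|>L\min\{1,\sqrt\lambda\}$ or $|X_z|>L$. Under the prior and the reference law, this happens for some sampled input with probability at most $8Ne^{-L^2/2}$. This event does not involve $V$. By Markov's inequality and (B.1), outside one common set of $w$ of measure $2^{-\Gamma^3/4}$, all sampled examples are regular except with probability $\eta$.

Next, suppose the realized triple has $\nu(m,V,E)>2^{6p}$. A realized $E$ has $\kappa_E^i(w)\ge4^{-2p}$. So at this $m$, the ideal measure has density greater than $2^{2p}$ relative to $\gamma_\lambda$. Its total mass is at most $2$, so such $m$ have reference probability at most $2^{1-2p}$. By (B.1), their true probability is at most $\eta$.

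For fixed $(m,v)$, consider only the sets $E$ of regular examples with $\nu(m,v,E)\le2^{6p}$. Give them the weights

$$\pi(E)=\nu(m,v,E)\prod_{a\in E}\bar\kappa_a .$$

There are at most $2^{Cp^2}$ such sets, so their total weight is at most $2^{Cp^2}$. The ideal density of $(v,E)$ is $\pi(E)\prod_{a\in E}\ell_a^i$. By Lemma B.3, each such product is at most $2^{Cp^2}$.

**Step 2: Partition.** Repeat the following while the remaining weight exceeds $2^{-p^3}$. Choose an inclusion-maximal set $K$ such that the remaining sets containing $K$ carry at least a fraction $\delta^{|K|}$ of the remaining weight. The empty set always qualifies. Remove these sets, and call them a *piece* with *core* $K$.

Draw $E$ from a piece with probability proportional to $\pi$. By maximality, any $j$ examples outside $K$ all belong to $E$ with probability at most $\delta^j$. Summing over signs and labels gives

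$$\Pr[\,j\text{ given inputs all occur in }E\setminus K\,]\le(2^{2\Gamma}\delta)^j\le\delta^{j/2}. \tag{B.2}$$

A core of size $j$ removes at least a fraction $\delta^j$ of the remaining weight. So for each $(m,v)$ there are at most $2p^3\delta^{-j}$ cores of size $j$. The sets left at the end have ideal mass at most $2^{Cp^2-p^3}$, and hence true probability at most $e+\eta$.

**Step 3: Large cores are rare.** If the realized core has more than $M$ elements, then $\omega$ contains all inputs of one of the large cores determined by $m$. Under the reference law, $j$ given inputs all occur with probability at most $(2N\delta^2)^j$. In both cases of the lemma, the reference probability of this event is therefore at most

$$|\mathrm{range}(V)|\sum_{j>M}2p^3(2N\delta)^j\le\sqrt\delta .$$

By (B.1), its true probability is at most $\eta$.

**Step 4: Replacing the other examples by a measurement.** For each piece, put

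$$F^i(\zeta)=\mathbb E_E\prod_{a\in E\setminus K}\ell_a^i(X_{z_a}).$$

Consider a further measurement $m'$ of precision $\lambda'=\lambda/p$. After subtracting $\lambda'\bar w$ and rescaling, its last $S$ coordinates become $\zeta'=\rho\zeta+\sqrt{1-\rho^2}\,\xi''$, with $\xi''$ standard Gaussian and

$$\rho^2=\frac{\lambda'r^2}{1+\lambda'r^2}\ge p^{-16}.$$

Its coordinate $0$ is independent of $\zeta'$. It satisfies $\mathbb E\,\mathrm{sign}(m'_0)=i\alpha$ for some $\alpha\ge h\sqrt{\lambda'}/4$.

By (B.2) and Lemma B.3, Lemma B.5 applies with $\Delta=p^2\sqrt{\lambda/N}$. It supplies functions $G^0$ and $G^1$. Set

$$G(m')=G^0(\zeta')+\alpha^{-1}\mathrm{sign}(m_0')\,\big(G^1(\zeta')-G^0(\zeta')\big).$$

Since $p\Delta/\alpha\le4p^{-3/2}$, we have $|G-1|\le1/p$. Moreover,

$$\int G\,d\gamma_{\lambda'}(\cdot\mid w_i)=U_\rho G^i(\zeta).$$

Call $(w,m)$ *accurate* if $|F^i-U_\rho G^i|\le\eta$ at $\zeta$, for both $i$ and all pieces of all $v$. There are at most $2^{Cp^2}$ pieces. So given $m$, accuracy fails with probability at most $2^{-p^3/3}$. By Markov's inequality, outside a set of $w$ of measure $2\cdot2^{-p^3/6}$, its reference failure probability is at most $2^{-p^3/6}$ for both $i$. Removing these sets for all $V$, along with the common set of Step 1, defines $\mathcal G'$.

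**Step 5: The new record.** Draw the old record. If $E$ lies in a piece with $|K|\le M$, store $K$ and draw $m'$ with law proportional to $G\,d\gamma_{\lambda'}(\cdot\mid w_i)$. Otherwise, store $\emptyset$ and draw $m'$ from $\gamma_{\lambda'}(\cdot\mid w_i)$. The new measurement is $m+m'$.

The second case has probability at most $e+C\eta$. In the first case, the law of $(m,m',V,K)$ is within $e$ of

$$\gamma_\lambda(dm\mid w_i)\,\gamma_{\lambda'}(dm'\mid w_i)\;\frac{\pi(\text{piece})\,G(m')}{\prod_{a\in K}\bar\kappa_a}\;\kappa^i_K(w)\;\frac{F^i(\zeta)}{U_\rho G^i(\zeta)} .$$

Replace the last ratio by one. On accurate pairs this costs $C\eta$. On the other pairs, both versions have density at most $2^{Cp^2}$, so the cost is at most $2^{Cp^2-p^3/6}$. The first ratio does not depend on $(w,i)$. Sufficiency of $m+m'$ now gives (R1) with error $2e+C\eta$.

Given $\omega$ and the old noise, the noise $\xi'$ of $m'$ has density in $[1-3/p,\,1+3/p]$. Hence $\|\mathbb E\xi'\|\le3/p$. The joint density of $(\xi,\xi')$ is within $\|f_\omega\|_2+(3/p)\|1+f_\omega\|_2$ of $1$ in $L^2$. Passing to the new noise is a conditional expectation, which cannot increase this distance. This gives (R2). ∎

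### B.5 Proof of Lemma B.2

View each record as a record for a constant function, and apply Lemma B.1 with $M=0$. We obtain a good set $\mathcal G^+$, a precision $\lambda^+$ and a noise $\xi^+$. Since $\|\mathbb E\xi\|\le2\|\mathbb E\xi^+\|+3/p$, it suffices to bound $\mathbb E\xi^+$.

**The mean is a gradient.** Write $W_i=\sqrt{\lambda^+}\,w_i$ and $A=2^{10\Gamma}$. For $w\in\mathcal G^+$, the density $\bar f$ of $\xi^+$ satisfies $\|\bar f\|_2\le2$. By (R1), it is within $1/A$ in $L^1$ of $\nu(W_i+\cdot)$, for one fixed function $\nu\ge0$.

Put $\nu_A=\min\{\nu,A\}$ and $\chi=\bar f-\nu_A(W_i+\cdot)$. Comparing both terms with $\min\{\bar f,A\}$ gives $\|\chi\|_1\le5/A$ and $\|\chi\|_2\le3$. Hence $\|\chi\|_{4/3}\le CA^{-1/2}$.

With $\xi$ now standard Gaussian, define

$$\Psi(W)=\mathbb E\,\nu_A(W+\xi),\qquad\varphi=\ln(1+\Psi).$$

Then $\nabla\Psi(W)=\mathbb E[\xi\,\nu_A(W+\xi)]$. By Hölder's inequality, for $w\in\mathcal G^+$,

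$$|\varphi(W_i)-\ln2|\le5/A,\qquad\|\mathbb E\xi^+\|\le3\|\nabla\varphi(W_i)\|+CA^{-1/2}. \tag{B.3}$$

**A Hessian bound.** We have $\nabla^2\varphi(W)=\mathrm{Cov}_*(\xi)-I$. Here $*$ denotes the Gaussian law reweighted by $1+\nu_A(W+\xi)$, whose relative density is at most $1+A$.

For a symmetric matrix $R$ with $\|R\|_F=1$, we have $\mathbb E\exp\big((\xi^\top R\xi-\mathrm{tr}R)/4\big)\le2$. Jensen's inequality then gives $\|\mathbb E_*\xi\xi^\top-I\|_F\le4\ln(2+2A)$. The same argument with linear forms gives $\|\mathbb E_*\xi\|^2\le2\ln(1+A)$. Therefore, everywhere,

$$0\le\varphi\le C\Gamma,\qquad\|\nabla^2\varphi\|_F\le C\Gamma. \tag{B.4}$$

**Coordinate 0.** The points $W_0$ and $W_1$ differ only in coordinate $0$, by $a=h\sqrt{\lambda^+}\in[2^{-3\Gamma},2p^{-2}]$. Taylor's theorem with (B.3) and (B.4) gives

$$|\partial_0\varphi(W_i)|\le\frac{10}{Aa}+C\Gamma a\le\frac1p .$$

**The other coordinates.** Write $\sqrt{\lambda^+}\,w=W'+\sqrt{\lambda_0}\,\zeta$, with $W'$ and $\zeta$ independent Gaussians and $\zeta$ standard. Except with probability $p^{20}\Pr[w\notin\mathcal G^+]$, we have $\Pr[w\notin\mathcal G^+\mid W']\le p^{-20}$. This exceptional event is the same for all records.

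Fix $W'$ outside it, and let $\nabla'$ be the gradient in the last $S$ coordinates. Gaussian integration by parts gives

$$\|\mathbb E_\zeta\nabla'\varphi\|\le\lambda_0^{-1/2}\|\varphi-\ln2\|_{L^2(\zeta)}\le p^7\big(5/A+C\Gamma p^{-10}\big)\le1/p .$$

By (B.4) and the Gaussian Poincaré inequality, $\|\nabla'\varphi-\mathbb E_\zeta\nabla'\varphi\|$ has mean at most $C\Gamma p^{-7}$. It is also $C\Gamma p^{-7}$-Lipschitz in $\zeta$. By Gaussian concentration, it exceeds $1/p$ with probability at most $2^{-p^2}$. A union bound over the records and $i$, together with (B.3), completes the proof. ∎

### B.6 Additional Lemmas

**Lemma B.3 (One Example).** *For a regular example and $\Delta=p^2\sqrt{\lambda/N}\le2p^{-5}$, the following hold for all $j\ge0$:*

$$0\le\ell^i\le2^{C\Gamma^3},\qquad\hat\ell^0(0)=1,\qquad|\hat\ell^0(j)|\le p^{8j},\qquad|\hat\ell^1(j)-\hat\ell^0(j)|\le\Delta p^{8j}. \tag{B.5}$$

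*Proof.* The function $\ell^0$ is supported on an interval $I\subseteq[-3L,3L]$ of length $\sigma/r\ge\sigma$, on which no clipping occurs. Hence $\bar\kappa_a\ge2^{-C\Gamma^3}$, which gives the first bound.

Let $\mathbb E_I$ denote expectation under the probability density $\ell^0$ relative to the Gaussian. Then $\hat\ell^0(j)=\mathbb E_IH_j(X)$. The recurrence $\sqrt{j+1}\,H_{j+1}=XH_j-\sqrt j\,H_{j-1}$ gives $|H_j|\le(5L)^j$ on $[-4L,4L]$. This proves the next two bounds.

Put $b=\beta u/r$, so that $|b|\le1$. A change of variables gives

$$\hat\ell^1(j)=\mathbb E_I\big[H_j(X-b)\,R(X)\big],\qquad R(X)=\frac{e^{bX-b^2/2}}{1+\beta u(c_z+rX)} .$$

Since $1/r-r=\lambda r$,

$$\ln R=\beta u(\lambda rX-c_z)+O\big(\beta^2L^2(1+\lambda)\big).$$

This cancellation is the reason for the choice of $Q_\beta$. We have $\lambda r\le\sqrt\lambda$ and $|c_z|\le L\sqrt\lambda$. Assumption 1 and the range of $\lambda$ give $|\beta|L(1+\lambda)\le\sqrt\lambda$. Therefore $|R-1|\le CL|\beta|\sqrt\lambda\le\Delta/2$, which settles $j=0$.

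For $j\ge1$, use also $H_j'=\sqrt j\,H_{j-1}$ and $|b|\le2p^6\Delta$. These give $|H_j(X-b)-H_j(X)|\le2p^6\Delta(CL)^j$, and the last bound follows. ∎

Put $t=p^{-14}$ and $|f|_*=\sum_j|\hat f(j)|t^j$. Note that $|f|_*\le2\|f\|_2$. For univariate polynomials $f_1,\dots,f_n$ and a symmetric array $(c_{ab})$, consider

$$\sum_{j_1,\dots,j_n}\ \prod_a\frac{\hat f_a(j_a)}{\sqrt{j_a!}}\ \sum_{\mathfrak m}\ \prod_{\text{edges of }\mathfrak m}c_{ab}. \tag{B.6}$$

Here group $a$ has $j_a$ points, and $\mathfrak m$ ranges over perfect matchings with no edge inside a group. An edge between groups $a$ and $b$ has weight $c_{ab}$. The diagram formula (Janson, 1997, Ch. 3) says that (B.6) equals $\mathbb E\prod_af_a(X_a)$ when the $X_a$ are jointly Gaussian and standard, with correlations $c_{ab}$.

**Lemma B.4 (Diagram Bound).** *If $|c_{ab}|\le t^2/n$ for $a\ne b$, the absolute values of the terms of (B.6) sum to at most $\prod_a|f_a|_*$. In the Gaussian case, $|\mathbb E\prod_af_a(X_a)|\le\prod_a|f_a|_*$ for all measurable $f_a$ of polynomial growth.*

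*Proof.* The case $n=1$ is immediate. For $n\ge2$, taking all $X_a$ equal shows that the number of matchings is $\mathbb E\prod_a\sqrt{j_a!}\,H_{j_a}(X)$. By Hölder's inequality and (A.1), this is at most $\prod_a\sqrt{j_a!}\,n^{j_a/2}$. Each matching has weight at most $(t^2/n)^{\sum_a j_a/2}$, which proves the first claim. The second follows by approximating each $f_a$ by polynomials in $L^n$. ∎

**Lemma B.5 (Forgetting).** *Let $E$ be a finitely supported random set of at most $2p$ examples with distinct inputs. Suppose that any $j$ given inputs all occur in $E$ with probability at most $\delta^{j/2}$, and that every example satisfies (B.5). Let*

$$F^i(\zeta)=\mathbb E_E\prod_{a\in E}\ell^i_a(X_{z_a}),\qquad p^{-8}\le\rho\le1 .$$

*Then there are functions with $|G^0-1|\le Cp^{-2}$ and $|G^1-G^0|\le Cp\Delta$ such that*

$$\Pr_\zeta\big[\,|F^i-U_\rho G^i|>\eta\ \text{ for some }i\,\big]\le2^{-p^3/2}.$$

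*Proof.* Put $q=p^3$ and $J=2\Gamma^2$. Let $\tilde\ell^i_a$ be the Hermite truncation of $\ell^i_a$ to degrees below $J$, and define $\tilde F^i$ from these truncations. By (B.5),

$$|\ell^0-1|_*\le2p^{-6},\qquad|\ell^1-\ell^0|_*\le2\Delta,\qquad|\ell^i|_*\le1+\tfrac1{4p},\qquad|\ell^i-\tilde\ell^i|_*\le2^{-J}.$$

The first three bounds also hold for the truncations.

*Collisions.* Draw at most $q$ independent copies of $E$. Let $c$ count the examples whose input occurs in an earlier copy. Expose the copies in order, and sum over subsets of the at most $2pq$ earlier inputs. For $1\le x\le2^{C\Gamma^3}$ this gives

$$\mathbb E\,x^c\le(1+x\sqrt\delta)^{2pq^2}\le1+\eta. \tag{B.7}$$

*The high-degree part.* By telescoping, $F^i-\tilde F^i$ is a sum of at most $2p$ terms $R$. Each is an average of products with one marked factor $\ell^i-\tilde\ell^i$, the other factors being $\ell^i$ or $\tilde\ell^i$. By (A.1), every factor has $L^{2q}$ norm at most $2^{C\Gamma^3}$.

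Expand $\mathbb E_\zeta R^q$ using $q$ copies of $E$, and group the factors by input. Lemma B.4 applies, because $2pq\mu\le t^2$. The factors contribute as follows.

- At most $2c$ factors share an input with another factor. By Hölder's inequality, their groups contribute at most $2^{C\Gamma^3c}$.
- At least $q-2c$ marked factors are unshared, and each contributes at most $2^{-J}$.
- The remaining factors contribute at most $(1+\frac1{4p})^{2pq}\le2^q$.

By (B.7), $\|R\|_q\le4\cdot2^{-J}$. Hence $|F^i-\tilde F^i|\le16p\,2^{-J}$ except with probability $2^{-q}$.

*The low-degree part.* Put $\tau=q/\rho^2\le p^{19}$. Expand $\|U_{\sqrt\tau}\tilde F^0\|_2^2=\langle\tilde F^0,U_\tau\tilde F^0\rangle$ using two copies of $E$. Each term equals (B.6), with the correlations between the two copies multiplied by $\tau$. Indeed, this is the diagram formula when $\tau\in[0,1]$, and both sides are polynomials in $\tau$.

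All entries are at most $\tau\mu\le t^2/(4p)$ in absolute value, except those of the $c$ pairs with a common input. Those entries exceed this bound by a factor of at most $1/\mu$, and a matching uses each such pair fewer than $J$ times. Lemma B.4 and (B.7) give

$$\|U_{\sqrt\tau}\tilde F^0\|_2^2\le(1+2p^{-6})^{4p}\,\mathbb E\,\mu^{-Jc}\le1+Cp^{-5}.$$

In the expansion of $\mathbb E\tilde F^0$, the term with all $j_a=0$ equals one. So Lemma B.4 gives $|\mathbb E\tilde F^0-1|\le Cp^{-5}$, and therefore $\|U_{\sqrt\tau}(\tilde F^0-1)\|_2^2\le Cp^{-5}$.

Next, telescope $\tilde F^1-\tilde F^0$ into at most $2p$ terms, each with one factor $\tilde\ell^1-\tilde\ell^0$. The same two-copy estimate bounds the $L^2$ norm of $U_{\sqrt\tau}$ applied to each term by $C\Delta$. By (A.1),

$$\|U_{1/\rho}(\tilde F^0-1)\|_q\le Cp^{-2},\qquad\|U_{1/\rho}(\tilde F^1-\tilde F^0)\|_q\le Cp\Delta .$$

Define $G^0-1$ and $G^1-G^0$ by clipping these two polynomials at twice the displayed bounds. Each clipping changes the function by at most $2^{-q}$ in $L^1$. Since $U_\rho$ is a contraction on $L^1$, each change exceeds $2^{-J}$ after applying $U_\rho$ with probability at most $2^{J-q}$.

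In total, $|F^i-U_\rho G^i|\le(16p+2)2^{-J}\le\eta$ for both $i$, except with probability at most $2^{-q/2}$. ∎
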